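# Double/De-Biased Machine Learning over Convex Classes: Approximation Errors in Place of Estimation Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chernozhukov, Newey and Robins (2018) proved that a de-biased estimator of a linear functional matches its oracle version when the *estimation* errors of the regression and the Riesz representer have product $o(n^{-1/2})$. We construct an estimator whose remainder involves the product of their *approximation* errors relative to any bounded symmetric convex class. Up to logarithms, the price of the class is its $n$-th entropy number. The estimator need not know which of the two functions is well approximated, and both may be misspecified. We also prove a lower bound for every pair of such classes. It shows that neither term can be improved beyond logarithms. The main bound is non-asymptotic and yields uniformly valid Gaussian inference.

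**Keywords:** De-biased Machine Learning, Riesz Representers, Double Robustness, Entropy Numbers, Minimax Rates

## 1. Introduction

We observe $n$ independent copies of $W=(Y,X')'$ with law $P$. Let $b=b(X)\in\mathbb R^p$ be a dictionary with nonsingular Gram matrix $G=\mathrm Ebb'$. The dimension $p$ is arbitrary. Given a linear map $\gamma\mapsto m(X,\gamma)$, write $m=(m(X,b_j))_{j\le p}$ and $y=Yb$. The regression coefficients, the Riesz coefficients and the target are
$$\beta_0=G^{-1}\mathrm Ey,\qquad \rho_0=G^{-1}\mathrm Em,\qquad \theta_0=\mathrm Em'\beta_0=\rho_0'G\beta_0 .$$
The conditional mean of $Y$ need not be linear in $b$. If it is, or if the unrestricted Riesz representer is, then $\theta_0$ is also the functional of the conditional mean.

**Example 1 (Treatment Effect).** For $X=(D,Z)$ with binary $D$, take $m=b(1,Z)-b(0,Z)$.

**Example 2 (Prediction in a Target Population).** For $X=(Z,\tilde Z)$, where $\tilde Z$ comes from a target population, take $b=Z$ and $m=\tilde Z$.

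The orthogonal score and the oracle estimator are
$$\phi(W;\beta,\rho)=m'\beta+y'\rho-\rho'bb'\beta,\qquad \bar\theta=\frac1n\sum_{i=1}^n\phi(W_i;\beta_0,\rho_0).$$
Theorem 1 of Chernozhukov, Newey and Robins (2018), henceforth CNR, bounds $\sqrt n|\hat\theta-\bar\theta|$ for a de-biased machine learning (DML) estimator by a multiple of $\sqrt n\,r_1r_2+r_1+r_2$. Here $r_1,r_2$ are the rates at which $\beta_0,\rho_0$ are estimated. One of the two must therefore be learned faster than $n^{-1/4}$.

We remove this requirement. Let $T$ be a symmetric convex subset of the unit ball, and let $\delta_\beta,\delta_\rho$ be the distances from $\beta_0,\rho_0$ to $T$ in prediction norm. For sub-Gaussian data our estimator satisfies
$$|\hat\theta-\bar\theta|=O_P\Big(\delta_\beta\delta_\rho+e_k(T)\log^{3/2}n+\frac{\delta_\beta+\delta_\rho+\log^{-1/2}n}{\sqrt n}\Big),\qquad k\asymp\frac n{\log n}, \tag{1}$$
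where $e_k(T)$ is the $k$-th entropy number of $T$. Conversely, if $\beta_0\in T_1$ and $\rho_0\in T_2$, no estimator has worst-case error below $e_n(T_1)e_n(T_2)$, up to logarithmic factors in the bound and in the index.

Relative to CNR, the gains and the costs are these.

1. Oracle inference is possible when neither parameter can be learned at any polynomial rate.
2. Root-$n$ inference is possible when one parameter lies in $T$ and the other is unrestricted, without knowing which is which. The required entropy condition is sharp up to logarithms for every $T$.
3. The CNR rate is the special case in which the working model is spanned by two preliminary estimators.
4. We take the slack $\lambda_0$ in CNR's definition of $(\beta_0,\rho_0)$ to be zero. Our regularity conditions also differ from theirs, and include a fourth moment bound.
5. For a subspace plus an $\ell_1$ ball, the estimator solves $O(\log n)$ convex programs. For general $T$ it uses a net of exponential size.

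The closest work falls into three groups.

*Sparse models.* Bradic et al. (2019) and Liu, Wang and Wang (2023) obtain root-$n$ estimators of regression coefficients or treatment effects when one nuisance function is sufficiently sparse.

*Linear working models.* For these, a product of approximation errors is familiar from series estimation and higher-order influence functions [Donald and Newey (1994); Robins et al. (2008); Liu et al. (2017)]. Chernozhukov and Shi (2026) learn the working space from data, and Chang and Kuchibhotla (2026) treat projection parameters of growing dimension. Bound (1) extends the product property to convex classes that no subspace approximates well.

*General classes.* Donoho (1994) and Hirshberg and Wager (2021) place a convex restriction on the conditional mean. Gu et al. (2026) bound the remainder by the approximation error of a regression class plus its squared critical radius. Hu and Simchi-Levi (2026) determine the risk for two such classes in the partially linear model. The lower bounds in these last two papers are worst cases over classes. Bound (1) contains no critical radius, and our lower bound holds for each pair of classes. For Euclidean balls, the cost of an unknown design was studied by Kong and Valiant (2018) and Lu (2026).

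Several tools are borrowed. The first phase of our estimator combines the iterative Hessian sketch of Pilanci and Wainwright (2016) with the recursive gradients of Nguyen et al. (2017). The second adapts the golfing scheme of Gross (2011). Separate samples for the two parameters follow Newey and Robins (2018), and dense-plus-sparse models appear in Chernozhukov, Hansen and Liao (2017). Lemma 4 combines a version of the geometric lemma of Milman and Szarek (2000) with the $K$-convexity argument in Pisier (1989). The second moment bound on posterior overlaps is in the spirit of Banks et al. (2018).

**Notation.** $\mathbb E_I$ is the average over $i\in I$, $\|\cdot\|_{P,2}$ is the $L^2(P)$ norm, and $\|x\|_G^2=x'Gx$. A *body* is a compact convex set $T=-T$, possibly with empty interior. The number $e_k(T)$ is the smallest radius at which $T$ has a Euclidean net of at most $\exp(k)$ of its points. The Gaussian width is $w(T)=\mathrm E\sup_{x\in T}g'x$ with $g\sim N(0,I)$. We take $n\ge1000$ and put $J=\lceil\log_2n\rceil$. Constants $c,C$, and those in $\lesssim$, depend only on the moment bound $\Lambda$ and the number of folds $K$.

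## 2. DML with Iterated Estimators

### 2.1. Working Models and the Iterated Estimator

**Definition 1 (Working Model).** A working model is a set $\mathcal M=V+\mathcal C$, where $V$ is a subspace of dimension $d\le n$ and $\mathcal C$ is a body. On its span $\mathcal L$ define the seminorm
$$|x|=\min\{s\ge0:x\in V+s\mathcal C\}.$$
Let $x_\perp$ denote the residual from the $G$-orthogonal projection of $x$ on $V$.

Both parameters solve $Gt_0=\mathrm Ef$, with $(t_0,f)=(\beta_0,y)$ or $(\rho_0,m)$, so one procedure serves for both. Put
$$\pi_j=(2^{-j}+1/J)^{-1/2}\quad(0\le j\le J),\qquad \pi_{J+j}=\pi_j\quad(1\le j\le J).$$
Take disjoint blocks of observations $H_0,\dots,H_{2J}$ of sizes $n_j=\lceil n/(40\pi_j^2)\rceil$. Together they use at most $n/6$ observations. Let $\hat G_j=\mathbb E_{H_j}bb'$.

**Definition 2 (Iterated Estimator).** Fix $\lambda\in[1/n,1]$. Start from $x_0=0$ and $S_0=\mathbb E_{H_0}f$, and set $x_j=x_{j-1}+a_j$. For $1\le j\le J$, let
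$$a_j\in\arg\min\{\tfrac12a'\hat G_0a-S_{j-1}'a:\ x_{j-1}+a\in\mathcal M\},\qquad S_j=S_{j-1}-\hat G_ja_j .$$
Then, for $1\le j\le J$ and $\lambda_j=2^{-j/2}\lambda$, let
$$a_{J+j}\in\arg\min_{a\in\mathcal L}\{\tfrac12a'\hat G_0a-S_{J+j-1}'a+\lambda_j|a|\},\qquad S_{J+j}=(\hat G_0-\hat G_{J+j})a_{J+j}.$$
Minimizers are chosen measurably, and set to zero if none exists. The estimator is $\hat t=x_{2J}$.

The first phase fits the working model. The second leaves it just far enough to balance the moment equations in every direction of $\mathcal M$.

### 2.2. Properties of the Iterated Estimator

Let $\Lambda\ge3$, $\epsilon\ge0$ and $0\le\tau\le J^{-2}$. Write $N_j(x)=\|x\|_G+\pi_j\tau|x|$.

**A.1** *For $x,z$ in the span of $\mathcal L,\beta_0,\rho_0$ and $f\in\{y,m\}$,*
$$\|x'f\|_{P,2}\le\Lambda\|x\|_G,\qquad \|x'bb'z\|_{P,2}\le\Lambda\|x\|_G\|z\|_G .$$

**A.2** *With probability at least $1-\epsilon$, for all $j$, all $x,z\in\mathcal L$ and $f\in\{y,m\}$,*
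$$|x'(\hat G_j-G)z|\le N_j(x)N_j(z)/20,\qquad |x'(\mathbb E_{H_0}-\mathrm E)f|\le N_0(x).$$

**A.3** *For all $j$, and for $f=y$, $f=m$, or $f=bb'z$ with fixed $z\in\mathcal L$, $\|z\|_G\le1$,*
$$\mathrm E\sup_{x\in\mathcal C}|x_\perp'(\mathbb E_{H_j}-\mathrm E)f|\le\pi_j\tau .$$

**Lemma 1 (Iterated Estimation).** *Assume A.1–A.3. Let $z$ be the point of $\mathcal M$ nearest to $t_0$ in $\|\cdot\|_G$, and $\delta=\|t_0-z\|_G$. There are random vectors $\nu\in\mathbb R^p$ and $\eta\in V$, determined by the blocks, with*
$$\mathrm E(x'\nu)^2\lesssim\|x\|_G^2/n\quad(x\in\mathcal L),\qquad \mathrm E\|\eta\|_G^2\lesssim d/n,$$
*such that with probability at least $1-\epsilon-C\tau/\lambda$:*

*(i) $\lambda|\hat t-z|\lesssim\lambda+\delta^2$;*

*(ii) $\|\hat t-t_0-\eta\|_G\lesssim\delta+\sqrt\lambda$;*

*(iii) $|x'G(\hat t-t_0)-x'\nu|\lesssim\lambda|x|+\|x\|_G/n$ for all $x\in\mathcal L$.*

Bound (iii) holds however far $t_0$ is from $\mathcal M$. The dimension $d$ enters only through $\eta$.

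Let $\mathcal P$ be the set of laws of $(Y,b,m)$ such that $G\preceq I$, $\|Y\|_{\psi_2}\le\Lambda$, and
$$\|x'b\|_{\psi_2}\vee\|x'm\|_{\psi_2}\le\Lambda\|x\|_G\quad\text{for all }x.$$
The eigenvalues of $G$ may be arbitrarily small.

**Lemma 2 (Primitive Conditions).** *If $P\in\mathcal P$ and $d\le cn/J$, then the inequalities in A.1–A.3 hold with a larger $\Lambda$, with $\tau=Cw(\mathcal C)/\sqrt n$, and with $\epsilon=CJ\exp(-cn/J)$.*

### 2.3. The DML Estimator and Its Bias

**Definition 3 (DML Estimator).** Split the sample into $K\ge2$ folds of equal size. For each fold $I$, divide its complement into three nearly equal parts. The first may be used to choose the working model. Compute $\hat\beta$ on the second and $\hat\rho$ on the third by Definition 2. Put $\hat\theta_I=\mathbb E_I\phi(W;\hat\beta,\hat\rho)$, and let $\hat\theta$ be the average of the $\hat\theta_I$.

**A.4** *In each fold, A.1–A.3 hold conditionally on the first part, with deterministic $d,\tau,\epsilon$. With probability at least $1-\epsilon$, the $\|\cdot\|_G$-distances from $\beta_0$ and $\rho_0$ to $\mathcal M$ are at most $\delta_\beta$ and $\delta_\rho$.*

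**Lemma 3 (Bias).** *Assume A.4, and put $u=\hat\beta-\beta_0$, $v=\hat\rho-\rho_0$. Given the complement of $I$, the bias of $\hat\theta_I$ is $-u'Gv$. There is an event $\mathcal E_I$, determined by that complement and of probability at least $1-C(\epsilon+\tau/\lambda)$, such that*
$$\big(\mathrm E[(u'Gv)^21_{\mathcal E_I}]\big)^{1/2}\lesssim\delta_\beta\delta_\rho+\lambda+\frac{(\delta_\beta\wedge\delta_\rho)+\sqrt{d/n}}{\sqrt n}.$$

### 2.4. Properties of the DML Estimator

Let $\psi_0=\phi(W;\beta_0,\rho_0)-\theta_0$ and $\sigma^2=\mathrm E\psi_0^2$.

**Theorem 1 (Oracle Property and Gaussian Approximation).** *Assume A.4, and define*
$$R_n=\sqrt n(\delta_\beta\delta_\rho+\lambda)+\delta_\beta+\delta_\rho+\sqrt{d/n},\qquad \Pi_n=C(\epsilon+\tau/\lambda).$$
*For every $\Delta>0$, with probability at least $1-\Delta^2-\Pi_n$,*
$$\sqrt n|\hat\theta-\bar\theta|\le CR_n/\Delta .$$
*If $\sigma>0$, then*
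$$\sup_s\big|\mathrm P(\sqrt n(\hat\theta-\theta_0)/\sigma\le s)-\Phi(s)\big|\le\frac{\mathrm E|\psi_0|^3}{\sigma^3\sqrt n}+C(R_n/\sigma)^{2/3}+\Pi_n .$$

**Remark 1 (Comparison of Conditions).** Let $V$ be spanned by preliminary estimators with errors $r_1,r_2$. Take $\mathcal C=\{0\}$, $\tau=0$ and $\lambda=1/n$. Then $R_n\lesssim\sqrt n\,r_1r_2+r_1+r_2+n^{-1/2}$, the rate in CNR's condition R.4. For $P\in\mathcal P$, one may now add $cn/\log n$ directions to $V$ and any body of vanishing width. This adds $o(1)$ to $R_n$ and can only reduce $\delta_\beta,\delta_\rho$.

For a case where the gain is large, let $p=n^2$, $G=I$ and $d=\lfloor n^{0.9}\rfloor$. Let $\mathcal C$ be the $\ell_1$ ball of radius $1/\log n$, and $T$ the intersection of $V+\mathcal C$ with the unit ball. The squared estimation rate and the squared critical radius of $T$ are at least of order $n^{-0.1}$. Every $n$-dimensional subspace misses some point of $T$ by order $1/\log n$. Bounds based on these quantities are far from root-$n$. Theorem 1 gives the oracle property whenever one parameter lies in $T$ and the other lies within $o(1)$ of it.

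The next lemma shows that working models of this form cover every convex class.

**Lemma 4 (Decomposition of a Convex Class).** *Let $T$ be a body in the unit ball, $k\ge1$, and $\bar e=e_k(T)\vee n^{-1}$. There is a working model with $d\lesssim k$ and $w(\mathcal C)\lesssim J^2\bar e\sqrt k$ such that every point of $T$ is within Euclidean distance $\bar e$ of it.*

**Theorem 2 (Arbitrary Convex Classes).** *Let $T$ be a body in the unit ball, let $k_-=\lfloor cn/\log n\rfloor$, and suppose $e_{k_-}(T)\le\log^{-4}n$. Use the working model of Lemma 4 with $k=k_-$. For each $\alpha\in(0,1)$ and all large $n$ there is a choice of $\lambda$ such that, for every $P\in\mathcal P$, with probability at least $1-\alpha$,*
$$|\hat\theta-\bar\theta|\le C_\alpha\Big(\delta_\beta\delta_\rho+e_{k_-}(T)\log^{3/2}n+\frac{\delta_\beta+\delta_\rho+\log^{-1/2}n}{\sqrt n}\Big).$$
*Here $\delta_\beta,\delta_\rho$ are the $\|\cdot\|_G$-distances from $\beta_0,\rho_0$ to $T$. The estimator does not use them.*

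**Corollary 1 (Uniform Inference).** *Suppose $\sqrt n\,e_{k_-}(T)\log^{3/2}n\to0$. Choose $\lambda$ with $\tau/\lambda\to0$ and $\sqrt n\lambda\to0$. The following hold along every sequence of laws in $\mathcal P$.*

*(a) If $\delta_\beta+\delta_\rho+\sqrt n\delta_\beta\delta_\rho\to0$, then $\sqrt n(\hat\theta-\bar\theta)\to_P0$. The same is true if one parameter lies in $T$ and consistent preliminary estimators, however slow, are added to $V$.*

*(b) Suppose only that $\beta_0\in T$ or $\rho_0\in T$. Let $\hat s$ be the sample standard deviation of the scores in one fold $I$, and fix $s_0>0$. The interval*
$$\hat\theta_I\pm\Phi^{-1}(1-\alpha/2)(\hat s\vee s_0)/\sqrt{|I|}$$
*has length $O_P(n^{-1/2})$ and coverage at least $1-\alpha-o(1)$.*

### 2.5. Sharpness of the Conditions

**Theorem 3 (Lower Bound for Every Pair of Classes).** *Let $n$ be large and $k_+=\lceil Cn\log^7n\rceil$. Let $T_1,T_2$ be bodies in the unit ball with $e_{k_+}(T_i)\ge1/n$. Every estimator $\tilde\theta$ satisfies*
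$$\sup_{P\in\mathcal P:\ \beta_0\in T_1,\ \rho_0\in T_2}\mathrm P\Big(|\tilde\theta-\theta_0|\ge c\,\frac{e_{k_+}(T_1)\,e_{k_+}(T_2)}{\log^3n}\Big)\ge\frac13 .$$
*If $T_2$ is the unit ball, the factor $e_{k_+}(T_2)$ can be omitted. The bound already holds in Example 2 with Gaussian data and a linear conditional mean.*

Let $\mathfrak M_n$ be the infimum of the errors that can be guaranteed with probability $3/4$ over a given subset of $\mathcal P$. Let $d_k(T)$ be the Kolmogorov width, that is, the smallest worst-case distance from $T$ to a $k$-dimensional subspace.

**Corollary 2 (Minimax Rates).** *For bodies as in Theorem 3,*
$$\frac{e_{k_+}(T)}{\log^3n}\lesssim\mathfrak M_n(\beta_0\in T\text{ or }\rho_0\in T)\lesssim n^{-1/2}+e_{k_-}(T)\log^4n,$$
$$\frac{e_{k_+}(T_1)e_{k_+}(T_2)}{\log^3n}\lesssim\mathfrak M_n(\beta_0\in T_1,\ \rho_0\in T_2)\lesssim n^{-1/2}+d_{k_-}(T_1)d_{k_-}(T_2).$$

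**Remark 2 (What Is Sharp).** The first display shows that the entropy term in (1) is needed for each $T$ whenever it dominates $n^{-1/2}$. Theorem 3, applied to balls of radii $\delta_\beta,\delta_\rho$ with $p\ge2k_+$, shows the same for the product term.

Suppose $e_k(T_i)\asymp k^{-\xi_i}$ for $k\le k_+$. Root-$n$ estimation is then possible for every pair with $\xi_1\vee\xi_2>1/2$, and for no pair with $\xi_1+\xi_2<1/2$. Bradic et al. (2019) found these two thresholds for unordered and for ordered series, respectively. They are thus bounds for all pairs of convex classes. If also $d_k(T_i)\asymp k^{-\xi_i}$, as for Sobolev ellipsoids, the rate in the second region is $n^{-\xi_1-\xi_2}$ up to logarithms. We do not determine the exact rate for an arbitrary pair.

## 3. Proofs

**Proof of Lemma 1.** Write $\|\cdot\|=\|\cdot\|_G$ and $D_j=\hat G_j-G$. By A.1, $\|t_0\|^2=\mathrm Ef't_0\le\Lambda\|t_0\|$, so $\delta\le\|t_0\|\le\Lambda$. We may assume that $\lambda/\tau$ exceeds a large constant, since otherwise the probability bound is void. Pathwise statements below refer to the event in A.2.

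*Step 1 (The first phase contracts).* Let $\bar\tau=2\sqrt J\tau\le1$. If $|x|\le2$, then $N_j(x)\le\|x\|+\bar\tau$. This covers all feasible increments, so the criteria are coercive and minimizers exist. For $j\le J$, put $\tilde S_j=S_{j-1}-\hat G_0a_j$. Optimality and the update rule give
$$\tilde S_j'(x-x_j)\le0\quad(x\in\mathcal M),\qquad S_j=\tilde S_j+(D_0-D_j)a_j. \tag{2}$$
For $j<J$ it follows that $\tilde S_j'a_{j+1}\le0\le\tilde S_{j+1}'a_{j+1}$. Subtracting,
$$a_{j+1}'\hat G_0a_{j+1}\le a_{j+1}'(D_0-D_j)a_j .$$
Let $\alpha_j=\|a_j\|\vee\bar\tau$. If $\|a_{j+1}\|\ge\bar\tau$, then A.2 yields $\frac45\alpha_{j+1}^2\le\frac25\alpha_{j+1}\alpha_j$. Hence $\alpha_{j+1}\le(\alpha_j/2)\vee\bar\tau$. Likewise $a_1'\hat G_0a_1\le S_0'a_1\le2\Lambda N_0(a_1)$ gives $\alpha_1\le5\Lambda$. Since $\pi_j\le2^{j/2}\wedge\sqrt J$,
$$\|a_j\|\le\bar\alpha_j:=10\Lambda2^{-j}+\bar\tau,\qquad \sum_{j=1}^J\bar\alpha_j\pi_j\lesssim1+J^2\tau\lesssim1. \tag{3}$$

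*Step 2 (The accumulated noise).* Define
$$\nu_1=S_0-\mathrm ES_0-\sum_{j=1}^JD_ja_j1\{\|a_j\|\le\bar\alpha_j\},$$
so that $S_J=G(t_0-x_J)+\nu_1$. The increment $a_j$ depends only on $H_0,\dots,H_{j-1}$. Thus $\nu_1$ is a sum of martingale differences, and A.1 and (3) give $\mathrm E(x'\nu_1)^2\lesssim\|x\|^2/n$.

Let $\eta\in V$ solve $x'G\eta=x'\nu_1$ for all $x\in V$. Summing over a $G$-orthonormal basis gives $\mathrm E\|\eta\|^2\lesssim d/n$. By (3) and A.3, applied conditionally on $a_j$, we have $\mathrm E\sup_{x\in\mathcal C}|x_\perp'\nu_1|\lesssim\tau$. So outside an event of probability $C\tau/\lambda$, which we now exclude,
$$|x'(\nu_1-G\eta)|=|x_\perp'\nu_1|\le\lambda|x|/4\qquad(x\in\mathcal L). \tag{4}$$

*Step 3 (The end of the first phase).* Put $h=z+\eta-x_J$. Then $|h|\le2$ and
$$S_J=Gh+G(t_0-z)+(\nu_1-G\eta).$$
Since $z+\eta\in\mathcal M$, relations (2) and (4) give
$$\|h\|^2-\delta\|h\|-\lambda/2\le S_J'h\le(\|h\|+\bar\tau)(\bar\alpha_J+\bar\tau)/10 .$$
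Also $\bar\alpha_J^2+\bar\tau^2\lesssim n^{-2}+J\tau^2\lesssim\lambda$. Hence $\|h\|+\delta\le A:=C(\delta+\sqrt\lambda)$, and
$$|S_J'x|\le A\|x\|+\lambda|x|/4\qquad(x\in\mathcal L).$$
Because $A\lesssim1$, we may assume $\lambda\ge4A\tau$.

*Step 4 (The second phase contracts).* Let $A_j=2^{1-j}A$ and $\tilde N_j(x)=\|x\|+2^{j/2}\tau|x|$. Note that $A_j2^{j/2}\tau\le\lambda_j/2$. We show by induction that
$$|S_{J+j-1}'x|\le A_j\|x\|+\lambda_j|x|/2\qquad(x\in\mathcal L,\ 1\le j\le J+1). \tag{5}$$
Step 3 gives the case $j=1$. Assume (5) for $j\le J$, and let $a\in\mathcal L$ satisfy
$$a'\hat G_0a+\lambda_j|a|\le S_{J+j-1}'a. \tag{6}$$
Then $a'\hat G_0a+\lambda_j|a|/2\le A_j\|a\|$. This implies $\tilde N_j(a)\le2\|a\|$, and so $a'\hat G_0a\ge\frac45\|a\|^2$. Therefore
$$\|a\|\le\tfrac54A_j,\qquad \lambda_j|a|\le\tfrac52A_j^2. \tag{7}$$
If the criterion is nonpositive at $a$, then $a/2$ satisfies (6). So a minimizer exists, and it satisfies (6) by its first-order condition. Now A.2 gives $|S_{J+j}'x|\le\frac14A_j\tilde N_j(x)$, which proves (5) for $j+1$.

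*Step 5 (Conclusion).* Summing (7),
$$\sum_j\|a_{J+j}\|\le3A,\qquad \lambda\sum_j|a_{J+j}|\le6A^2 .$$
Together with $|x_J-z|\le2$ and $\|x_J-t_0-\eta\|\le A$, this proves (i) and (ii). Next put
$$\nu=\nu_1-\sum_{j=1}^JD_{J+j}a_{J+j}1\{\|a_{J+j}\|\le\tfrac54A_j\}.$$
Its moment bound follows as in Step 2. Telescoping the second phase gives
$$G(\hat t-t_0)=\nu-\sum_{j=1}^J(S_{J+j-1}-\hat G_0a_{J+j})-S_{2J}.$$
By optimality, the $j$-th summand applied to $x$ is at most $\lambda_j|x|$ in absolute value. The last term is bounded by (5) with $A_{J+1}\le A/n$. This proves (iii). ∎

**Proof of Lemma 2.** We use Theorem 5.5 of Dirksen (2015), combined with Talagrand's majorizing measure theorem, in the following form. Suppose the random variable $F_x$ is linear in $x$, with $\|F_x\|_{\psi_2}\lesssim\|x\|_2$, and $\mathcal A$ has radius $O(1)$. For an average over $N$ independent copies and $s\ge1$, with probability at least $1-\exp(-s)$,
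$$\sup_{x\in\mathcal A}|\mathbb EF_x^2-\mathrm EF_x^2|\lesssim h+h^2,\qquad h=(w(\mathcal A)+\sqrt s)/\sqrt N .$$
By polarization the same holds for products from two such families, with the two widths added. The scalar factors $Y$, $1$ and $b'z$ correspond to one-point index sets.

For A.2, take $\mathcal A=\{G^{1/2}x:x\in\mathcal L,\ N_j(x)\le1\}$. Splitting $x$ into $x-x_\perp$ and $x_\perp$, and recalling that contractions reduce width, gives
$$w(\mathcal A)\le\sqrt d+w(\mathcal C)/(\pi_j\tau).$$
The second term is absent if $\mathcal C=\{0\}$. For suitable constants this is a small multiple of $\sqrt{n_j}$. Take $s=cn/J$ and a union bound over $j$.

For A.3, take $\mathcal A=\{G^{1/2}x_\perp/w(\mathcal C):x\in\mathcal C\}$. This symmetric set has width at most one, hence radius $O(1)$. Integrating the tail bound gives A.3. Condition A.1 follows from the Cauchy–Schwarz inequality. ∎

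**Proof of Lemma 3.** Expanding the score,
$$\phi(W;\hat\beta,\hat\rho)-\phi(W;\beta_0,\rho_0)=u'(m-bb'\rho_0)+v'(y-bb'\beta_0)-u'bb'v. \tag{8}$$
The first two terms have conditional mean zero, which identifies the bias.

Condition on a working model satisfying the distance bounds in A.4. Let $\mathcal E_I$ require these bounds and the events of Lemma 1 for both parameters. By symmetry assume $\delta_\beta\le\delta_\rho$. Write $u=x+(z_\beta-\beta_0)$, where $x=\hat\beta-z_\beta\in\mathcal L$.

Since $z_\beta$ is a nearest point of $V+\mathcal C$, the vector $z_\beta-\beta_0$ is $G$-orthogonal to $V$, and so to $\eta_\rho$. Part (ii) for $\hat\rho$ then gives
$$|(z_\beta-\beta_0)'Gv|\lesssim\delta_\beta(\delta_\rho+\sqrt\lambda)\lesssim\delta_\beta\delta_\rho+\lambda .$$
Part (iii) for $\hat\rho$ and part (i) for $\hat\beta$ give
$$|x'Gv|\lesssim|x'\nu_\rho|+\lambda+\delta_\beta^2+\|x\|_G/n .$$
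The vector $x$ is independent of $\nu_\rho$, so $\mathrm E[(x'\nu_\rho)^2\mid x]\lesssim\|x\|_G^2/n$. On the event for $\hat\beta$, part (ii) gives $\|x\|_G\lesssim\delta_\beta+\sqrt\lambda+\|\eta_\beta\|_G$. Finally $\sqrt{\lambda/n}\le\lambda$. ∎

**Proof of Theorem 1.** Subtract the conditional mean from (8) and average over $I$. By A.1, the conditional standard deviation of the result is at most a constant times
$$(\|u\|_G+\|v\|_G+\|u\|_G\|v\|_G)/\sqrt n .$$
We may assume $\delta_\beta,\delta_\rho\le\Lambda$. By Lemma 1(ii), $\|u\|_G$ has $L^2$ norm $O(\delta_\beta+\sqrt\lambda+\sqrt{d/n})$ on its event, and similarly for $v$. The two are independent given the working model.

Combine this with Lemma 3 and $\sqrt\lambda\le\sqrt n\lambda$. Minkowski's inequality gives
$$\mathrm E\big[n(\hat\theta-\bar\theta)^21_{\cap_I\mathcal E_I}\big]\lesssim R_n^2 .$$
Markov's inequality proves the first claim. For the second, apply the Berry–Esseen theorem to $\bar\theta$, use that $\Phi$ is Lipschitz, and take $\Delta=(R_n/\sigma)^{1/3}$. ∎

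**Proof of Lemma 4.** *Step 1 (A finite test set).* Let $\mathcal N\subset T$ be an $\bar e$-net with at most $\exp(k)$ points, and let $T_0=\mathrm{conv}(\pm\mathcal N)$. The midpoint of two points of $\pm\mathcal N$ lies in $T$. It is therefore a net point plus an error of norm at most $\bar e$. Let $\mathcal D$ be the set of these errors, one for each pair.

For $g\sim N(0,I)$, let $Z$ be the maximum of $|g'x|/\|x\|_2$ over nonzero $x\in\mathcal N\cup\mathcal D$. Then $\mathrm EZ^2\lesssim k$.

Any $x\in T_0$ is the mean of a distribution on $\pm\mathcal N$. Following Maurey, average $4^J$ independent draws from it. The average $\bar x$ satisfies $\mathrm E\|\bar x\|_2\le\|x\|_2+\bar e$. Pair the draws, round each midpoint to $\mathcal N$, and repeat for $2J$ rounds. This writes $\bar x$ as one net point plus $2J$ elements of $\mathrm{conv}\,\mathcal D$. The net point has norm at most $\|\bar x\|_2+2J\bar e$, so $g'\bar x\le Z(\|\bar x\|_2+4J\bar e)$. Averaging over the draws,
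$$g'x\le Z(\|x\|_2+5J\bar e)\qquad(x\in T_0).$$
Put $\|h\|_*=\max_{x\in T_0}h'x\le\|h\|_2$. By the minimax theorem there is a vector $a(g)$ with
$$\|a(g)\|_2\le Z,\qquad \|g-a(g)\|_*\le5J\bar eZ .$$
Choose the one of least norm.

*Step 2 (Linearization).* Let $a=\sum_la^{(l)}$ be the Hermite expansion of $a$, and write $a^{(1)}(g)=Qg$. Then $\|Q\|_F^2\le\mathrm EZ^2\lesssim k$.

Bernstein's inequality gives $|q'(0)|\le2J\max_{[-1/2,1/2]}|q|$ for polynomials of degree at most $J$. By the Hahn–Banach theorem, there is a signed measure $\varsigma$ on $[-1/2,1/2]$ of total variation at most $2J$ with $\int s^ld\varsigma=1\{l=1\}$ for $0\le l\le J$.

Let $P_sF(g)=\mathrm E[F(sg+\sqrt{1-s^2}\tilde g)\mid g]$, with $\tilde g$ an independent copy of $g$. This operator multiplies the degree-$l$ component by $s^l$. For $F(g)=g-a(g)$,
$$\int P_sF\,d\varsigma(s)=g-Qg-\sum_{l>J}a^{(l)}(g)\int s^ld\varsigma .$$
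Apply Jensen's inequality on the left and orthogonality in the last sum. This gives
$$w((I-Q')T_0)=\mathrm E\|g-Qg\|_*\le10J^2\bar e\,\mathrm EZ+2J2^{-J}(\mathrm EZ^2)^{1/2}\lesssim J^2\bar e\sqrt k .$$

*Step 3 (The working model).* By the singular value decomposition, $Q'=Q_1+Q_2$ with $\mathrm{rank}\,Q_1\le4\|Q\|_F^2$ and $\|Q_2\|_{op}\le1/2$. Let $B=(I-Q_2)^{-1}$, so that $\|B\|_{op}\le2$. Every $x$ satisfies $x=BQ_1x+B(I-Q')x$. Take $V=\mathrm{range}(BQ_1)$ and $\mathcal C=B(I-Q')T_0$. Then $T_0\subset V+\mathcal C$, with the stated dimension and width. ∎

**Proof of Theorem 2 and Corollary 1.** By Lemmas 2 and 4, condition A.4 holds with $d\lesssim n/J$ and $\tau\lesssim J^{3/2}\bar e$. In particular $\tau\le J^{-2}$ for large $n$. The distances to the working model are at most $\delta_\beta+\bar e$ and $\delta_\rho+\bar e$, and $\delta_\beta,\delta_\rho\lesssim1$. Theorem 1 with $\lambda=(C_\alpha\tau)\vee n^{-1}$ gives Theorem 2.

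In both cases of part (a), $R_n\to0$ and $\Pi_n\to0$. In part (b), Lemma 3 makes the conditional bias $o_P(n^{-1/2})$. Given the training data, the scores are i.i.d. with some variance $s^2$ and with sub-exponential norm $O_P(1)$, by Lemma 1(ii). Hence $\hat s-s\to_P0$. Also, the conditional law of their centered and normalized sum is within $o_P(1)$ of $N(0,s^2)$ in Lévy distance. The claims on length and coverage follow. ∎

**Proof of Theorem 3.** We join the two parameters by a chain of hidden directions in $G$. Cutting the middle link changes $\theta_0$, but the data cannot reliably detect the cut. Set
$$L=4J,\quad \kappa=2L^2,\quad c_0=1/(30\kappa),\quad N=64n(16L^3)^2,\quad D_0=400N,\quad D=20D_0 .$$

*Step 1 (A diffuse prior in each class).* Let $T$ be either body, $k=k_+$ and $t=e_k(T)/8$. We construct a random unit vector $u$ with
$$tu\in T,\qquad \mathrm E\exp\{D(h'u)^2\}\le5\quad\text{for all unit vectors }h. \tag{9}$$
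Let $\ell=\lceil\log_2(2/e_k(T))\rceil\le J+1$ and $k'=k/\ell$. For some $r\ge e_k(T)/2$, a ball of radius $2r$ contains a set $\mathcal Q\subset T$ of at least $\exp(k')$ points at mutual distances above $r$. Otherwise $\ell$ successive halvings would produce a net of radius $e_k(T)/2$ with at most $\exp(k)$ points.

Put $\omega=k'/(8r^2)$ and
$$F(z)=\sum_{x\in\mathcal Q}\exp(-\omega\|x-z\|_2^2).$$
A maximizer $z_*$ lies in $\mathrm{conv}\,\mathcal Q$ by stationarity. Evaluating $F$ at the center of the ball gives $F(z_*)\ge\exp(k'/2)$. Draw $x\in\mathcal Q$ with probability proportional to its term in $F(z_*)$, and let $\zeta=x-z_*\in2T$.

The inequality $F(z_*+h)\le F(z_*)$ says that $\mathrm E\exp(2\omega h'\zeta)\le\exp(\omega\|h\|_2^2)$. Thus $\mathrm P(|h'\zeta|>s)\le2\exp(-\omega s^2)$ for unit $h$. At most one point of $\mathcal Q$ is within $r/2$ of $z_*$, so $\mathrm P(\|\zeta\|_2>r/2)\ge1/2$.

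Condition on this event and set $u=\zeta/\|\zeta\|_2$. Then $tu\in T$ and $\mathrm P(|h'u|>s)\le4\exp(-k's^2/32)$. Integration gives (9), because $k'\ge64D$ when the constant in $k_+$ is large.

Let $t_1,t_2$ be the values of $t$ for $T_1,T_2$. If $T_2$ is the unit ball, use the prior of $T_1$ for both classes and take $t_2=1$.

*Step 2 (Two families of laws).* Let $\Delta_1$ be the Laplacian of the path on $\{1,\dots,L\}$. Let $\Delta_0$ be the Laplacian after the middle edge is removed, and put $\Omega_i=I+\kappa\Delta_i$.

Let $z$ be the last column of $\Omega_1^{-1}$. Summing its defining equations gives
$$\sum_lz_l=1,\qquad \kappa(z_{l+1}-z_l)=\sum_{j\le l}z_j\quad(l<L).$$
So $z$ is a probability vector, and $z_1\ge1/L-L/\kappa=1/(2L)$. By the same argument the first and last columns of both inverses are probability vectors. Also $(\Omega_0^{-1})_{1L}=0$.

Draw $u_1,\dots,u_L$ from the prior of $T_1$ and $v_1,\dots,v_L$ from that of $T_2$, all independently. Let $U=(u_1,\dots,u_L,v_1,\dots,v_L)$. Under hypothesis $i\in\{0,1\}$ set
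$$\Xi=\begin{pmatrix}2&1\\1&2\end{pmatrix}\otimes\Omega_i,\qquad G=c_0\{I+U(\Xi-I)U'\},$$
$$\beta_0=t_1\sum_l(\Omega_i^{-1})_{lL}u_l\in T_1,\qquad \rho_0=t_2\sum_l(\Omega_i^{-1})_{l1}v_l\in T_2 .$$

Let $\varepsilon=1/(10^3L\sqrt n)$ and $\mathcal G=\{\|U'U-I\|_{op}\le\varepsilon\}$. By (9), $\mathrm E\|U'U-I\|_F^2\le8L^2/D$, so $\mathrm P(\mathcal G)\to1$. Since $c_0\|\Xi\|_{op}\le1/2$, on $\mathcal G$ we have
$$c_0I\preceq G\preceq I,\qquad \|GU-c_0U\Xi\|_{op}\le\varepsilon,\qquad \|U'GU-c_0\Xi\|_{op}\le2\varepsilon .$$
Hence $G\beta_0$ and $G\rho_0$ are within $\varepsilon$ of
$$\mu^\circ=c_0t_1(2u_L+v_L)\quad\text{and}\quad M^\circ=c_0t_2(u_1+2v_1),$$
which do not depend on $i$. Moreover,
$$|\theta_0-t_1t_2c_0(\Omega_i^{-1})_{1L}|\le2\varepsilon t_1t_2. \tag{10}$$

Take independent $b\sim N(0,G)$, $m\sim N(G\rho_0,c_0I)$ and $Y-b'\beta_0\sim N(0,s^2)$, where
$$s^2=1+2\|\mu^\circ\|_2^2/c_0-\mu^{\circ\prime}G^{-1}\mu^\circ\in[1,2].$$
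On $\mathcal G$ this law belongs to $\mathcal P$. Define an auxiliary law by replacing $G\beta_0,G\rho_0$ with $\mu^\circ,M^\circ$. On $\mathcal G$ the Kullback–Leibler divergence between the two $n$-samples is at most $n\varepsilon^2/c_0$, so their total variation distance is below $0.01$. It remains to compare the two mixtures of auxiliary laws.

*Step 3 (A more informative experiment).* The matrix $U(\Xi-I)U'$ is a sum of $E=4L-3$ weighted terms $w_ew_e'$.

- Site $l$ contributes $u_l+v_l$, with weight one.
- Edge $\{l,l+1\}$ contributes $u_l-u_{l+1}$, $v_l-v_{l+1}$ and their sum, each with weight $\kappa$.
- When $i=0$, the three middle weights are zero.

Let $\kappa_e\le16L^3$ be $2E$ times the weight. Given $U$, take independent $Z_0\sim N(0,I)$ and $Z_e\sim N(0,I+\kappa_ew_ew_e')$. The auxiliary law is generated by
$$b=\sqrt{c_0/2}\Big(Z_0+E^{-1/2}\sum_eZ_e\Big),\qquad Y=\sqrt{2/c_0}\,\mu^{\circ\prime}Z_0+N(0,1),\qquad m\sim N(M^\circ,c_0I).$$
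Write $U_l=(u_l,v_l)$. It suffices to study the experiment that reveals $U_1$, $U_L$, and $n$ copies of each $Z_e$.

These copies form the matrix $\sqrt{\kappa_e}\,gw_e'$ plus standard Gaussian noise, where $g\sim N(0,I_n)$. Condition each $g$ on $\|g\|_2^2\le2n$. This changes the experiment by $o(1)$ in total variation. Let $\mathsf L_w$ be the resulting likelihood ratio against pure noise. Under pure noise,
$$\mathrm E\,\mathsf L_w\mathsf L_{w^*}=\mathrm E\exp\{\kappa_e(g'g^*)(w'w^*)\}\le(1+o(1))\exp\{n\kappa_e^2(w'w^*)^2\}.$$
The inequality follows by removing the conditioning on $g^*$ and integrating it out.

Put $q_{jl}=\|U_j'U_l^*\|_F^2$. A direction $w$ attached to sites $l,l+1$ has coefficient vector of squared norm at most four. Hence, for any group of at most four such samples,
$$\mathrm E\,\mathsf L_U\mathsf L_{U^*}\le(1+o(1))\exp\{N(q_{ll}+q_{l,l+1}+q_{l+1,l}+q_{l+1,l+1})\}. \tag{11}$$

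*Step 4 (Information decays along the chain).* In a Bayesian experiment with likelihood ratios $\mathsf L_x$, two independent posterior draws $x,x^*$ satisfy, for any $\varphi\ge0$,
$$\{\mathrm E\varphi(x,x^*)\}^2\le\iint\varphi^2\,\mathrm E[\mathsf L_x\mathsf L_{x^*}]. \tag{12}$$
The integrals are against the prior, and the last expectation is under the reference law. Indeed, the expectation on the left is the reference expectation of $\iint\varphi\mathsf L_x\mathsf L_{x^*}/\int\mathsf L_x$. By Cauchy–Schwarz this ratio is at most $(\iint\varphi^2\mathsf L_x\mathsf L_{x^*})^{1/2}$, and Jensen's inequality gives (12).

For $l<L/2$, let $O_l$ consist of the three samples of edge $\{l,l+1\}$ and the sample of site $l+1$. Take two posterior draws of $U_l$ given $(U_1,O_1,\dots,O_{l-1})$, and let
$$\Psi_l=\log\mathrm E\exp(D_0q_{ll}).$$
Clearly $\Psi_1\le4D_0$. Apply (12) to $O_l$, conditionally on the earlier observations, with $\varphi=\exp(D_0q_{l+1,l+1})$. Average using Jensen's inequality, and insert (11):
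$$\exp(2\Psi_{l+1})\le(1+o(1))\,\mathrm E\exp\{Nq_{ll}+Nq_{l,l+1}+Nq_{l+1,l}+(N+2D_0)q_{l+1,l+1}\}.$$
On the right, $U_{l+1}$ and $U_{l+1}^*$ are fresh prior draws. The last three terms contain twelve squared inner products, with total coefficient $12N+8D_0\le D$. Given $U_l,U_l^*$, Hölder's inequality and (9) bound their contribution by $5$.

Since $N\le D_0$, we obtain $2\Psi_{l+1}\le\Psi_l+2$ for large $n$. As $2^{L/2}\ge n^2\ge8D_0$, it follows that $\Psi_{L/2}\le3$. The same bound holds at site $L/2+1$ for the independent right half of the chain.

*Step 5 (The middle edge).* All observations other than the three middle samples have the same law under both hypotheses. Under $i=0$, the middle samples are independent pure noise. One plus their conditional $\chi^2$ divergence is therefore the posterior average of the left side of (11) at $l=L/2$.

Now average over the other observations. Each of the four overlaps in (11) satisfies $\mathrm E\exp(D_0q)\le\exp(3)$. For the two diagonal overlaps this is Step 4. For the other two it follows from (9), since the halves are independent and a posterior draw is marginally a prior draw. By Hölder's and Jensen's inequalities, for large $n$,
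$$1+\mathrm E\chi^2\le(1+o(1))\exp(12N/D_0)\le1.04 .$$
Using $\mathrm{TV}\le\frac12\sqrt{\chi^2}$, the two original mixtures, with priors conditioned on $\mathcal G$, are within $0.12+o(1)$ in total variation.

Let $\Gamma=t_1t_2c_0/(2L)\asymp t_1t_2/\log^3n$. By (10), for large $n$ we have $\theta_0\le\Gamma/4$ under $i=0$ and $\theta_0\ge3\Gamma/4$ under $i=1$. The test that compares $\tilde\theta$ with $\Gamma/2$ has total error probability at least $0.88-o(1)$. So $|\tilde\theta-\theta_0|\ge\Gamma/4$ has probability at least $1/3$ under one of the laws. ∎

**Proof of Corollary 2.** Both lower bounds follow from Theorem 3, the first with $T_2$ equal to the unit ball. For the upper bounds, note that $\mathrm E(\bar\theta-\theta_0)^2\lesssim1/n$. The first follows from Theorem 2 if $e_{k_-}(T)\le\log^{-4}n$, and from the estimator zero otherwise. For the second, apply Theorem 1 with $\mathcal C=\{0\}$, $\lambda=1/n$, and $V$ the sum of the two best $k_-$-dimensional subspaces. ∎

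## References

Banks, J., Moore, C., Vershynin, R., Verzelen, N. and Xu, J. (2018). Information-theoretic bounds and phase transitions in clustering, sparse PCA, and submatrix localization. *IEEE Trans. Inform. Theory* 64.

Bradic, J., Chernozhukov, V., Newey, W. and Zhu, Y. (2019). Minimax semiparametric learning with approximate sparsity. arXiv:1912.12213.

Chang, W. and Kuchibhotla, A. K. (2026). Sharp debiasing for smooth functional estimation in Banach spaces. arXiv:2604.01470.

Chernozhukov, V., Hansen, C. and Liao, Y. (2017). A lava attack on the recovery of sums of dense and sparse signals. *Ann. Statist.* 45.

Chernozhukov, V., Newey, W. and Robins, J. (2018). Double/de-biased machine learning using regularized Riesz representers. cemmap working paper CWP15/18.

Chernozhukov, V. and Shi, C. (2026). Pragmatic deeply debiased ML. arXiv:2611.33069.

Dirksen, S. (2015). Tail bounds via generic chaining. *Electron. J. Probab.* 20.

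Donald, S. and Newey, W. (1994). Series estimation of semilinear models. *J. Multivariate Anal.* 50.

Donoho, D. (1994). Statistical estimation and optimal recovery. *Ann. Statist.* 22.

Gross, D. (2011). Recovering low-rank matrices from few coefficients in any basis. *IEEE Trans. Inform. Theory* 57.

Gu, Y., Yin, Q., Cai, T. and Fan, J. (2026). Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368.

Hirshberg, D. and Wager, S. (2021). Augmented minimax linear estimation. *Ann. Statist.* 49.

Hu, H. and Simchi-Levi, D. (2026). Sharp structure-agnostic minimax risk for partial linear models. arXiv:2609.07997.

Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. *NeurIPS*.

Liu, L., Mukherjee, R., Newey, W. and Robins, J. (2017). Semiparametric efficient empirical higher order influence function estimators. arXiv:1705.07577.

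Liu, L., Wang, X. and Wang, Y. (2023). Root-n consistent semiparametric learning with high-dimensional nuisance parameters under minimal sparsity. arXiv:2305.04174.

Lu, J. (2026). Optimal linear functional estimation for proportionally high-dimensional linear models. arXiv:2610.06875.

Milman, V. and Szarek, S. (2000). A geometric lemma and duality of entropy numbers. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Math. 1745.

Newey, W. and Robins, J. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

Nguyen, L., Liu, J., Scheinberg, K. and Takáč, M. (2017). SARAH: A novel method for machine learning problems using stochastic recursive gradient. *ICML*.

Pilanci, M. and Wainwright, M. (2016). Iterative Hessian sketch: Fast and accurate solution approximation for constrained least-squares. *J. Mach. Learn. Res.* 17.

Pisier, G. (1989). *The Volume of Convex Bodies and Banach Space Geometry.* Cambridge University Press.

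Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2.
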